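# Best Beam Identification on Multi-Dimensional Codebooks: The Critical Dimensions of Fixed-Budget Unimodal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Millimeter wave links must find their best beam within a fixed number of time slots. Suppose that the $K$ beams lie on a line, with unimodal mean signal strengths that change by at least $D$ between neighbours. Then $T$ slots are known to give error probability $O(\log K\,e^{-cTD^2})$. With planar arrays, or with steering at both ends, the beams form a grid of side $n$ and dimension $d>1$. We show that this guarantee extends if and only if $d\le 3$.

In units of $D^{-2}$, the minimax budget for error $\delta$ is $\Theta(\log(1/\delta))$ for $d\le2$ and $\Theta(\log\log n+\log(1/\delta))$ for $d=3$. At constant error it is $(\log n)^{\Theta(1)}$ for $d=4$ and $n^{\Theta(1)}$ for $d\ge5$. Over all graphs of bounded degree, the worst-case budget is $K^{1/6}$ up to logarithmic factors.

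**Index Terms:** mmWave, unimodal bandits, pure exploration, local search

## I. Introduction

Millimeter wave (mmWave) systems compensate for path loss with narrow beams. The base station (BS) and the user equipment (UE) must align their beams during an initial access phase of fixed length. Beam alignment is therefore naturally posed as best arm identification with a fixed budget.

Ghosh, Rahman, Hanawal and Zlatanov [1] studied a linear array at the BS and a quasi-omnidirectional UE. They assumed unimodal means with a gap of at least $D$ between neighbouring beams. Their algorithm UB3 errs with probability $O(\log K\,e^{-cTD^2})$, so the size of the codebook hardly matters.

A planar array, however, steers in both azimuth and elevation, and the UE may steer as well. A joint search then has up to four indices. Does unimodality still make the number of beams irrelevant?

Standard tools do not answer this. On a grid of side $n$, the sum of inverse squared gaps, which governs unstructured search, can be of order $D^{-2}\log n$, $D^{-2}n$ and $D^{-2}n^2$ for $d=2,3,4$. Simulating a noiseless local search also costs $D^{-2}$ times a power of $n$.

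We find that there are two critical dimensions. The table gives our bounds on the minimax budget, in units of $D^{-2}$, for constant error and small $D$.

| Arms | Lower bound | Upper bound |
|---|---|---|
| Grid, $d=1,2$ | $1$ | $1$ |
| Grid, $d=3$ | $\log\log n$ | $\log\log n$ |
| Grid, $d=4$ | $\sqrt{\log n}$ | $\log^5 n$ |
| Grid, $d\ge5$ | $n^{(d-4)/6}$ | $n^{\min\{(d-4)/2,\;d/6\}}\log^5 n$ |
| Worst graph of bounded degree | $K^{1/6}\log^{-2/3}K$ | $K^{1/6}\log^{2/3}K$ |

The paper makes the following contributions.

- In Sec. III we give algorithms that reach a small superlevel set by random sampling and then explore it with coarse measurements. The total cost is about the square root of the number of arms divided by the squared precision.
- In Sec. IV-A we bound their budgets on grids and on all graphs of bounded degree.
- In Sec. IV-B we prove lower bounds for all policies. They match up to constants for $d\le3$, jointly in $n$ and $\delta$. They also separate the four regimes and show that the exponent $1/6$ is optimal.

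### A. Related Work

Bandit methods for beam alignment include [2], [3]. Fixed-budget identification on a unimodal line is analysed in [1], [4]. Poiani et al. [5] treat fixed confidence, and Balagopalan et al. [6] convert such guarantees into improved fixed-budget bounds. The results in [1], [4]–[6] concern the line. Unimodality on graphs was studied for regret minimization in [7], [8]. Noisy hill climbing under a convexity assumption is studied in [9].

Our problem is a noisy form of local search. Aldous [10] combined random sampling with greedy ascent to obtain $O(\sqrt K)$ noiseless queries on graphs of bounded degree. This is tight on grids with $d\ge4$ [11], and tight up to a logarithm on expanders [12]. Separator methods go back to [13]. In those works every query has the same price. With noise, coarse comparisons are cheaper than fine ones, and this changes the rates.

We borrow several ideas. The random warm start is from [10], and backtracking is from noisy search [14], [15]. Hidden ascending paths are standard in lower bounds for local search [10]–[12]. Unpredictable paths were used to hide a trail in noise in [16], and our paths are the Pólya urn paths of [17]. What we add is the coarse exploration of superlevel sets, the terraced hard instances, and a lemma showing that the costs of the terraces add up.

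## II. Problem Setup

### A. System Model

The arms are the vertices of a known connected graph $G=(V,E)$ with $K\ge2$ vertices and maximum degree $\Delta$. The main example is the grid $G_{n,d}$ on $\{0,\dots,n-1\}^d$, where $n\ge3$ and $K=n^d$. Two linear arrays give $d=2$, a planar and a linear array give $d=3$, and two planar arrays give $d=4$.

We write $B(x,r)$ and $S(x,r)$ for the ball and the sphere in graph distance, and $|y|$ for the $\ell_1$ norm. Constants depend only on $d$ for grids, and only on $\Delta$ for general graphs.

### B. Reward Model

A pull of arm $v$ returns an independent signal strength in $[0,1]$, drawn from a fixed distribution with mean $\mu_v$.

**Definition 1.** An instance is *$D$-unimodal*, with $0<D\le1$, if there is an arm $k^*$ such that every $v\ne k^*$ has a neighbour $u$ with $\mu_u\ge\mu_v+D$.

The arm $k^*$ is then the unique best arm. On a line this is the model of [1]. On a grid one could also require that *all* neighbouring means differ by at least $D$. Our hard instances on grids have this property, so the results hold under either definition.

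### C. Problem Formulation

Let $T^*(G,D,\delta)$ be the least $T$ for which some policy makes at most $T$ pulls and errs with probability at most $\delta$ on every $D$-unimodal instance. We study

$$\Phi(G,D,\delta)=D^2\,T^*(G,D,\delta),\qquad 0<\delta\le 1/8 .$$

The policy may know $D$. The classes are nested, so a user who knows only $T$ and $\delta$ can run it with the smallest $D$ that the budget allows.

## III. Algorithms

Put $f=\mu/D$, and define the *cost* of a routine as $D^2$ times its number of pulls. All our cost bounds are deterministic. For each $v\ne k^*$ fix a neighbour at which $f$ is larger by at least $1$. Following these neighbours gives the *ascending path* from $v$ to $k^*$.

A *score* is a function $g=f-p$, where $p$ is known and changes by at most $1/2$ along each edge. A score rises by at least $1/2$ at each step of an ascending path, so

$$\operatorname{dist}(v,k^*)\le 2\big(g(k^*)-g(v)\big).\tag{1}$$

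The score is $f$ unless stated otherwise. Every routine uses fresh samples and has a failure parameter $\eta\le1/2$. We use two known facts.

- By Hoeffding's inequality, estimating $f(v)$ to within $\varepsilon$ with failure probability $\eta$ costs $O(\varepsilon^{-2}\log(1/\eta))$.
- Median Elimination [18] returns, with probability at least $1-\eta$, an arm of a set $A$ whose score is within $\varepsilon$ of the best in $A$. It costs $O(|A|\varepsilon^{-2}\log(1/\eta))$. Its analysis needs only that each arm's rewards lie in an interval of length one, so known offsets are allowed. We call it $\mathrm{Best}(A,\varepsilon)$.

No pull is needed when $\varepsilon\ge1/D$. Hence rounding the numbers of pulls affects only constants.

### A. Sampling and Flooding

For a score $g$ and a nonempty set $A$ of arms, let $m=\lceil\sqrt{|A|}\rceil$.

> **Sample$(g,A,x,\varepsilon)$.** Draw $\lceil m\log(1/\eta)\rceil$ independent uniform arms from $A$ and add $x$. Run Best on these arms with precision $\varepsilon$, and return its output $z$.

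> **Flood$(g,A,z,y,\varepsilon)$.** All estimates have accuracy $\varepsilon/2$ and failure probability $\eta/(\Delta m+2)$.
> 1. Estimate $g(z)$ and put $y$ in a queue.
> 2. Take an arm $v$ from the queue and estimate $g(v)$. If $v\in A$ and $\hat g(v)>\hat g(z)+2\varepsilon$, *accept* $v$ and queue those of its neighbours that have never been queued.
> 3. Repeat step 2 until the queue is empty or $m$ arms have been accepted.
> 4. Return the set $W$ of arms taken from the queue, with their estimates.

Sample finds a level above which few arms remain. Flood searches these arms cheaply, but it needs a starting point $y$ well above that level. The three algorithms below differ mainly in how they find $y$.

### B. Grids of Dimension at Most Three

Call $x$ *$r$-good* if $f(u)<f(x)$ whenever $\operatorname{dist}(u,x)\ge r$. In that case $k^*\in B(x,r)$. The only $1$-good arm is $k^*$.

> **Sphere$(x,r)$**, for an integer $r\ge1$. Let $y=\mathrm{Best}(S(x,4r),r)$, and estimate $f(y)-f(x)$ to within $r$. Return $y$ if the estimate is at least $2r$. Otherwise, or if the sphere is empty, report "stay".

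> **Zoom$(x,r)$.** Let $A=B(x,r)$ and $\varepsilon=\lceil r^{4/5}\rceil$.
> 1. Let $z=\mathrm{Sample}(f,A,x,\varepsilon)$.
> 2. Run $\mathrm{Sphere}(z,4\varepsilon)$. If it reports "stay", return $z$.
> 3. If it returns $y$, run $\mathrm{Flood}(f,A,z,y,\varepsilon)$ and return the arm of $W$ with the largest estimate.

Let $r_{l+1}=\lceil r_l^{11/10}\rceil$ for $l\ge1$, where $r_1$ is a large integer constant. Then $64(8r_{l+1})^{4/5}\le r_l$ for $l\ge1$. Put $r_l=1$ for $l\le0$. Let $M\ge1$ be least with $r_M\ge dn$. Every arm is $r_M$-good, and $M=O(\log\log n)$.

For $d\le2$, start anywhere and set $x\leftarrow\mathrm{Zoom}(x,r_l)$ for $l=M,\dots,2$. Then output $\mathrm{Best}(B(x,r_1),1/2)$. For $d=3$ we add backtracking.

> **Backtrack.** Keep a stack of pairs (arm, level), initially one arbitrary arm at level $M$. Perform $N=2M+\lceil25\log(1/\delta)\rceil$ rounds. In each round, let $(x,l)$ be the top entry.
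> 1. Run $\mathrm{Sphere}(x,r_l)$. If it returns an arm, pop the top entry, unless it is the only one.
> 2. If it reports "stay", push $(x',l-1)$. Here $x'=\mathrm{Zoom}(x,8r_l)$ if $l\ge2$, and $x'=\mathrm{Best}(B(x,8r_1),1/2)$ if $l\le1$.
>
> Output the most frequent arm among the entries of level at most $0$, or any arm if there are none.

### C. Grids of Dimension at Least Four

Spheres are now too large, so we find $y$ recursively. A small distance penalty ensures that leaving the current ball is itself progress. Let $L=\lceil\frac12\log_2K\rceil$ and $\gamma=1/(4L)$.

> **Climb$_j(g,x)$.** If $j=0$, return $\mathrm{Best}(B(x,18),1)$ for the score $g$. Otherwise let $\varepsilon=2^j$, $g'=g-\gamma\operatorname{dist}(\cdot,x)$ and $A=B(x,6\varepsilon/\gamma)$.
> 1. Let $z=\mathrm{Sample}(g',A,x,\varepsilon)$ and $y=\mathrm{Climb}_{j-1}(g',z)$.
> 2. Run $\mathrm{Flood}(g',A,z,y,\varepsilon)$. Return the arm of $W$ with the largest estimate of $g$.

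The algorithm starts from $x=\mathrm{Best}(V,2^L)$ and sets $x\leftarrow\mathrm{Climb}_j(f,x)$ for $j=L,\dots,0$. It outputs $\mathrm{Best}(B(x,4),1/2)$. The accumulated penalties change by at most $L\gamma=1/4$ along an edge, so all the functions used are scores.

### D. General Graphs

> **Walk$(x_0,N)$.** For $s=0,\dots,N-1$, pull each arm of $B(x_s,1)$ exactly $\lceil C_\Delta/D^2\rceil$ times, where $C_\Delta$ is a large constant, and let $x_{s+1}$ be the empirically best one. If an arm occurs more than $N/2$ times among $x_0,\dots,x_{N-1}$, *declare* it. Otherwise return $x_N$.

Take $\eta=\delta/5$, $\varepsilon=\lceil K^{1/6}\log^{2/3}(K/\delta)\rceil$ and $N=16\varepsilon+\lceil16\log(1/\eta)\rceil$. From any arm $x$, compute $z=\mathrm{Sample}(f,V,x,\varepsilon)$ and $y=\mathrm{Walk}(z,N)$. Let $w$ be the arm with the largest estimate in $\mathrm{Flood}(f,V,z,y,\varepsilon)$, and run $\mathrm{Walk}(w,N)$. Stop as soon as an arm is declared, and output it. If none is declared, output any arm.

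## IV. Analysis

### A. Upper Bounds

**Theorem 1.** For all $n\ge3$, $D\le1$ and $\delta\le1/8$,

$$\Phi(G_{n,d},D,\delta)\le C\cdot\begin{cases}\log(1/\delta), & d\le2,\\ \log\log n+\log(1/\delta), & d=3,\\ n^{(d-4)/2}\log^5 n\,\log(1/\delta), & d\ge4.\end{cases}$$

*Proof.* See Appendix A.

Two estimates explain the critical dimensions. Searching a sphere of radius $r$ at precision $r$ costs $r^{d-3}$. Sampling and flooding a ball of radius $r$ at precision $r$ costs about $r^{(d-4)/2}$.

**Theorem 2.** For every connected graph of maximum degree $\Delta$,

$$\Phi(G,D,\delta)\le C\big(K^{1/6}\log^{2/3}(K/\delta)+\log(1/\delta)\big).$$

*Proof.* See Appendix B.

### B. Lower Bounds

**Theorem 3.** For each $d$ there is $c>0$ such that, for all large $n$, all $D\le c\,n^{-\max\{1,(d+2)/6\}}$ and all $\delta\le1/8$,

$$\Phi(G_{n,d},D,\delta)\ge c\log(1/\delta)+c\cdot\begin{cases}1,& d\le2,\\ \log\log n,& d=3,\\ \sqrt{\log n},& d=4,\\ n^{(d-4)/6},& d\ge5.\end{cases}$$

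This holds even for Bernoulli instances in which all neighbouring means differ by at least $D$.

*Proof.* See Appendix C.

Means lie in $[0,1]$, so $D$-unimodal instances on a grid exist only when $D=O(1/n)$. For $d\le4$, Theorem 3 thus covers the whole range of $D$ up to a constant.

**Theorem 4.** Let $G$ be the binary de Bruijn graph on $K=2^b$ vertices, which has maximum degree at most four. For large $K$, $D\le cK^{-1/6}\log^{-1/3}K$ and $\delta\le1/8$,

$$\Phi(G,D,\delta)\ge c\big(K^{1/6}\log^{-2/3}K+\log(1/\delta)\big).$$

*Proof.* See Appendix D.

**Corollary 1.** An error bound $C\log K\,e^{-cTD^2}$, with $C,c>0$ independent of $n$, $D$ and $T$, is achievable on $G_{n,d}$ if and only if $d\le3$. The factor $\log K$ can be removed if and only if $d\le2$.

*Proof.* For achievability, solve the bounds of Theorem 1 for $\delta$. Conversely, at $\delta=1/8$ the two error bounds give $\Phi=O(\log\log n)$ and $\Phi=O(1)$. Theorem 3 excludes these for $d\ge4$ and $d\ge3$, respectively. ∎

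By Theorem 2, $\Phi=O(\log(1/\delta))$ on every graph of bounded degree once $\log(1/\delta)\ge\sqrt K$. The order of the error exponent as $T\to\infty$ therefore does not distinguish the four regimes. They differ in the budget needed before the error starts to fall.

## V. Conclusion and Future Work

The number of beams has no effect on the normalized budget in two dimensions. It costs $\Theta(\log\log n)$ in three, a power of $\log n$ in four, and a power of $n$ in five or more.

We have not determined the exact power of $\log n$ for $d=4$, or the exact power of $n$ for fixed $d\ge5$. Our constants are not optimized. The lower bounds show what unimodality alone can guarantee, and we do not claim that the hard instances come from a physical channel. For two planar arrays, they show that a guarantee like that of UB3 must use some further property of the channel.

## VI. Appendix

### A. Proof of Theorem 1

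**Lemma 1.** Let $z=\mathrm{Sample}(g,A,x,\varepsilon)$, obtain $y$ in any way, and run $\mathrm{Flood}(g,A,z,y,\varepsilon)$. The two routines cost

$$O\big(\sqrt{|A|}\,\varepsilon^{-2}(\log|A|+\log^2(1/\eta))\big).$$

Except with probability $3\eta$, the following hold.

1. $g(z)\ge g(x)-\varepsilon$, $y\in W$, and all estimates on $W$ have error at most $\varepsilon/2$.
2. If $g(y)\ge g(z)+4\varepsilon$, then $W$ contains the first arm on the ascending path from $y$ that equals $k^*$ or lies outside $A$.

*Proof.* Sample runs Best on $O(m\log(1/\eta))$ arms, and Flood makes at most $\Delta m+2$ estimates. This gives the cost.

The draws miss the $m$ best arms of $A$ with probability at most $(1-m/|A|)^{m\log(1/\eta)}\le\eta$. Suppose that they do not, that Best succeeds, and that all estimates are accurate. Then item 1 holds, and fewer than $m$ arms of $A$ have score above $g(z)+\varepsilon$.

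Every accepted arm has such a score, so Flood runs until its queue is empty. It accepts every queued arm of $A$ with score at least $g(z)+4\varepsilon$. Item 2 follows by induction along the path. ∎

**Lemma 2.**

1. If $f(x)\ge f(k^*)-s$, then $x$ is $(2s+1)$-good.
2. On $G_{n,d}$, $\mathrm{Sphere}(x,r)$ costs $O(r^{d-3}\log(1/\eta))$. Except with probability $2\eta$, either it returns $y\in S(x,4r)$ with $f(y)\ge f(x)+r$, or it reports "stay" and $x$ is $8r$-good.

*Proof.* In item 1, every $u$ with $f(u)\ge f(x)$ is within distance $s$ of $k^*$. This includes $x$, so $\operatorname{dist}(u,x)\le2s$.

In item 2 the sphere has $O(r^{d-1})$ arms, which gives the cost. Suppose that Best and the estimate succeed. The claim about a returned $y$ is immediate.

After "stay", we have $f<f(x)+4r$ on the whole sphere. The ascending path from $x$ cannot meet the sphere, since it would arrive with value at least $f(x)+4r$. So $k^*$ is strictly inside. If $\operatorname{dist}(u,x)\ge8r$, the ascending path from $u$ must meet the sphere, and it takes at least $4r$ steps to do so. Hence $f(u)<f(x)$. ∎

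**Lemma 3.** $\mathrm{Zoom}(x,r)$ costs

$$O\big(r^{d/2-8/5}(\log r+\log^2(1/\eta))+r^{4(d-3)/5}\log(1/\eta)\big).$$

If $x$ is $r$-good, its output is $64r^{4/5}$-good except with probability $5\eta$.

*Proof.* The cost follows from Lemmas 1 and 2. Assume their conclusions. After "stay", $z$ is $32\varepsilon$-good.

Otherwise $f(y)\ge f(z)+4\varepsilon>f(x)$. As $x$ is $r$-good, the ascending path from $y$ stays in $A$, so $k^*\in W$. The output then has value at least $f(k^*)-\varepsilon$ and is $(2\varepsilon+1)$-good. Finally, $2\varepsilon+1\le32\varepsilon\le64r^{4/5}$. ∎

**The case $d\le2$.** Use $\eta=1/r_l$ at level $l$, and $\eta=1/8$ in the last call to Best. The total cost is $O(1+\sum_l r_l^{-3/5}\log^2r_l)=O(1)$.

If all calls to Zoom succeed, the final $x$ is $r_1$-good. Every other arm is at least $1$ below $k^*$, so a successful last call returns $k^*$. The error is at most $1/8+5\sum_{l\ge2}1/r_l\le1/4$. A majority vote over $O(\log(1/\delta))$ independent runs finishes this case.

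**The case $d=3$.** Use $\eta=1/70$. By Lemmas 2 and 3, each round of Backtrack costs $O(1)$ and, given the past, fails with probability at most $7\eta=1/10$.

Call an entry $(x,l)$ *bad* if $x$ is not $r_l$-good. Let $\Psi=l+2\beta$, where $l$ is the level of the top entry and $\beta$ is the number of bad entries. Initially $\Psi=M$. No round increases $\Psi$ by more than $1$, and a successful round decreases it by $1$:

- If Sphere returns an arm, that arm shows that the top entry is bad. This entry is not the bottom one, so it is popped.
- If Sphere reports "stay", then $x$ is $8r_l$-good. The pushed entry is not bad, by Lemma 3 if $l\ge2$, and because its arm is $k^*$ if $l\le1$.

By the Azuma–Hoeffding inequality, more than $N/4$ rounds fail with probability at most $e^{-N/25}\le\delta$. Otherwise, at the end, $\Psi\le M-N/2\le0$. There are then $1-l>2\beta$ entries of level at most $0$. A strict majority of them are $1$-good, and so hold $k^*$. The total cost is $O(N)$.

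**The case $d\ge4$.** Suppose that all subroutines succeed. We show by induction that $w=\mathrm{Climb}_j(g,x)$ satisfies

$$g(w)\ge\min\{g(x)+8\varepsilon,\ g(k^*)-4\varepsilon\},\qquad\varepsilon=2^j.\tag{2}$$

For $j=0$, the first $18$ steps of the ascending path from $x$ either reach $k^*$ or gain at least $9$, and Best loses at most $1$.

For $j\ge1$, Lemma 1 gives $g(w)\ge\max_Wg-\varepsilon$. The induction hypothesis for $y$ leaves two cases.

- Suppose $g'(y)\ge g'(k^*)-2\varepsilon$. By (1), $\operatorname{dist}(y,k^*)\le4\varepsilon$. Thus $g(k^*)-g(y)\le2\varepsilon+4\gamma\varepsilon\le3\varepsilon$. As $y\in W$, (2) holds.
- Suppose $g'(y)\ge g'(z)+4\varepsilon$. Then $g'(y)\ge g'(x)+3\varepsilon=g(x)+3\varepsilon$. By Lemma 1, $W$ contains either $k^*$ or an arm $v\notin A$ with $g'(v)\ge g'(y)$. Such a $v$ has $g(v)\ge g'(v)+6\varepsilon\ge g(x)+9\varepsilon$. Either way (2) holds.

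In the outer loop, (2) turns $f(k^*)-f(x)\le8\cdot2^j$ into $f(k^*)-f(x)\le8\cdot2^{j-1}$. The first inequality holds initially with $j=L$. At the end the gap is at most $4$, so the last call to Best returns $k^*$.

There are $O(L^2)$ calls in all, so $\eta=c/L^2$ gives error at most $1/4$. Each call to Best made outside Sample costs $O(\log(1/\eta))$. By Lemma 1, each pair of calls to Sample and Flood costs

$$O\big(\min\{n,\varepsilon L\}^{d/2}\varepsilon^{-2}L\big)=O\big(n^{(d-4)/2}L^3\big).$$

The total is $O(n^{(d-4)/2}L^5)$. A majority vote completes the proof. ∎

### B. Proof of Theorem 2

Let $Z_s$ be the largest error in the estimates of $f$ at step $s$ of Walk. Then

$$f(x_{s+1})-f(x_s)\ge\mathbf 1\{x_s\ne k^*\}-2Z_s.\tag{3}$$

There are at most $\Delta+1$ errors at each step, each sub-Gaussian with variance proxy $1/(4C_\Delta)$. For large $C_\Delta$ we thus have $\mathbb E[e^{Z_s}\mid\text{past}]\le e^{1/16}$. Hence $\sum_sZ_s\le N/8$, except with probability $e^{-N/16}\le\eta$. Assume this bound.

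If an arm $v\ne k^*$ occurred more than $N/2$ times, summing (3) between its first and last occurrences would give $0>N/2-1-N/4$. This is false, so only $k^*$ can be declared. If nothing is declared, summing (3) over all steps gives $f(x_N)\ge f(x_0)+N/4\ge f(x_0)+4\varepsilon$.

Except with probability $5\eta=\delta$, both walks behave in this way and the conclusions of Lemma 1 hold. If the first walk declares nothing, then $k^*\in W$, so $f(w)\ge f(k^*)-\varepsilon$. The second walk cannot gain $4\varepsilon$, so it declares $k^*$. The cost is

$$O\big(\sqrt K\,\varepsilon^{-2}\log^2(K/\delta)+N\big)=O\big(\varepsilon+\log(1/\delta)\big).\qquad∎$$

### C. Proof of Theorem 3

From now on $f$ denotes a *landscape*. This is a function $V\to\mathbb Z\cap[-H,H]$ such that every vertex except one, $k^*$, has a higher neighbour.

Let $\chi(v)\in\{0,1\}$ be the parity of $|v|$ on a grid, and let $\chi=0$ on other graphs. For $D\le1/(12H)$, use Bernoulli rewards with means

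$$\mu_v=\tfrac12+D\big(2f(v)+\chi(v)\big)\in[\tfrac14,\tfrac34].$$

This instance is $D$-unimodal. On a grid, neighbouring means differ by an odd multiple of $D$. Since $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, the divergence between the rewards at $v$ under two landscapes $f$ and $g$ is at most

$$22D^2\big(f(v)-g(v)\big)^2.\tag{4}$$

**The term $\log(1/\delta)$.** Take $f=-\operatorname{dist}(\cdot,o)$ for a vertex $o$. Obtain a second landscape by raising one neighbour of $o$ from $-1$ to $1$. The best arms differ, so (4) and the Bretagnolle–Huber inequality give $\delta\ge\frac14e^{-88D^2T}$. Thus $\Phi=\Omega(\log(1/\delta))$ for $\delta\le1/8$.

This settles $d\le2$. For $d\ge3$ it remains to prove the other term, which we do for error $1/4$.

**Adding the costs of several stages.** In the next lemma, $\mathcal F_i$ describes the landscape up to stage $i$. The conditions say that little can be learned about the rest outside a region $R_i$, and that the later regions are hard to guess.

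**Lemma 4.** Let $f$ be a random landscape on a finite probability space. For $i=1,\dots,J$, let $\mathcal F_i$ be a $\sigma$-field, and let the landscape $g_i$ and the set $R_i\subseteq V$ be $\mathcal F_i$-measurable. Put $U_i=\{k^*\}\cup\bigcup_{j>i}R_j$, where $k^*$ is the peak of $f$. Suppose that for all $i$ and $v$,

- (a) $\mathbb E[(f(v)-g_i(v))^2\mid\mathcal F_i]\le\kappa\,(\mathbf 1\{v\in R_i\}+1/J)$;
- (b) $\Pr(v\in U_i\mid\mathcal F_i)\le1/12$.

Then every policy with budget $T$ and error at most $1/4$ on these instances has $D^2T>J/(1600\kappa)$.

*Proof.* Suppose not. Fix $i$ and let $m=\lfloor8T/J\rfloor$. Truncate the policy by halting it when it selects its $(m+1)$-th pull in $R_i$, before that reward is seen. Let $E$ be the event that one of the following happens:

- the run is not halted and outputs $k^*$;
- the run is halted, and at least half of its $m+1$ selections in $R_i$ lie in $U_i$.

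Let $P$ be the joint law of the landscape's randomness and the truncated run when rewards come from $f$. Let $Q$ be this law when rewards come from $g_i$.

Under $Q$ and given $\mathcal F_i$, the run is independent of $f$ and $U_i$. Condition on $\mathcal F_i$ and the run. Then (b) and Markov's inequality give $Q(E)\le1/6$. The same independence, the chain rule, (4) and (a) give

$$\mathrm{KL}(Q\|P)\le22D^2\kappa\,(m+T/J)\le198D^2\kappa T/J\le1/8.$$

By Pinsker's inequality, $P(E)\le1/6+1/4=5/12$.

So with probability at least $3/4-5/12=1/3$, the full run is correct and $E$ fails. On that event the truncated run is halted, and the full run makes more than $(m+1)/2>4T/J$ pulls in $R_i\setminus U_i$. The sets $R_i\setminus U_i$ are pairwise disjoint. Summing the expected numbers of pulls over $i$ gives $T>4T/3$, a contradiction. ∎

**Ridges and terraces.** A *ridge* is a sequence $X_0=o,X_1,\dots,X_\tau$ in which consecutive vertices are adjacent or equal. Times $0=t_1<\dots<t_{J+1}=\tau$ divide it into $J$ stages. Put $x_i=X_{t_i}$. Stage $i$ has a *terrace* $\Gamma_i$, a connected set that contains $x_i$.

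Let $f(v)$ be the largest of the following heights:

- $-\operatorname{dist}(v,o)$;
- $t$, for each $t$ with $X_t=v$;
- $t_i-\operatorname{dist}_{\Gamma_i}(v,x_i)$, for each $i\le J$ with $v\in\Gamma_i$, where the distance is taken inside $\Gamma_i$.

This is a landscape with peak $X_\tau$. Indeed, if $f(v)$ is attained by a ridge time $t<\tau$, then $X_{t+1}$ is a higher neighbour. If it is not attained by a ridge time, a step towards $o$, or towards $x_i$ inside $\Gamma_i$, leads higher. Any $H$ that bounds both $\tau$ and the diameter is admissible.

A high ridge is easy to follow against a low background. The purpose of a terrace is to raise the background, so that the ridge has to be found again.

Let $\mathcal F_i$ be generated by the random choices in stages $1,\dots,i-1$. These choices will determine $\Gamma_i$. Define $g_i$ like $f$, using only the ridge up to time $t_i$ and the terraces $\Gamma_1,\dots,\Gamma_i$.

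Then $f\ge g_i$, and an excess at $v$ can come only from the ridge after time $t_i$ or from a later terrace. To check (a), we split these sources into groups. The *contribution* of a group is the conditional probability that it reaches $v$, times the square of a bound on the excess it can create there. The sum of the contributions bounds the left side of (a).

The ridges are built from Pólya walks. The Pólya walk on $\mathbb N^p$ starts at $0$ and moves from $y$ to $y+e_k$ with probability $(y_k+1)/(|y|+p)$. After $s$ steps it is uniform on $\{y\in\mathbb N^p:|y|=s\}$ [17].

A *$(p,a)$-leg* is such a walk in the first $p$ coordinates, with an independent length that is uniform on $\{a+1,\dots,2a\}$. Therefore

$$\Pr(\text{the leg visits }y)=O\big((1+|y|)^{1-p}\big),\qquad\Pr(\text{the leg ends at }y)=O(a^{-p}).\tag{5}$$

All legs are independent, and $o=0$. Write $\Sigma_p(a)=\{y\in\mathbb N^p\times\{0\}^{d-p}:|y|\le a\}$.

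**The case $d=3$.** Let $a_J$ be a large constant and $a_i=a_{i+1}^3$. Take $J$ maximal subject to $4a_1<n$, so that $J=\Theta(\log\log n)$. Stage $i$ is a $(3,a_i)$-leg from $x_i$, and

$$\Gamma_i=R_i=x_i+\Sigma_3(4a_i).$$

The terraces are nested, and $\Gamma_i$ contains stage $i$. Thus $U_i=\Gamma_{i+1}$ for $i<J$, and this set contains all later stages and terraces. Also $U_J=\{k^*\}$. Since $|U_i|=O(a_i)$, (5) gives

$$\Pr(v\in U_i\mid\mathcal F_i)=O(a_i^{-2}).$$

This proves (b). Outside $\Gamma_i$ we have $f=g_i$. For $v=x_i+y\in\Gamma_i$ we have $g_i(v)\ge t_i-|y|$. The ridge is monotone, so $f(v)\le|v|=t_i+|y|$. The left side of (a) is therefore at most

$$4|y|^2\cdot O\big((1+|y|)^{-2}+a_i^{-2}\big)=O(1).$$

Lemma 4 with $\kappa=O(1)$ and $H=3n$ gives $D^2T=\Omega(\log\log n)$.

**Stages for $d\ge4$.** Given integers $a_i\le b_i$, use the flat terrace $\Gamma_i=x_i+\Sigma_{d-1}(2a_i)$. Stage $i$ has two parts:

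- The first part is a $(d-1,a_i)$-leg, which stays in $\Gamma_i$.
- The second part is a $(d,b_i)$-leg with an extra step $e_d$ inserted before each of its steps.

The length of the stage is between $2b_i$ and $6b_i$. We record three estimates, all conditional on $\mathcal F_i$.

(E1) *The first part contributes $O(1)$, and only on $\Gamma_i$.* At $x_i+y$ its excess is at most $2|y|$, and by (5) it visits with probability $O((1+|y|)^{2-d})$.

(E2) *The second part visits $x_i+y$ with probability $O(\max\{a_i,|y|\}^{1-d})$.* It has at most two vertices with any given last coordinate. So, given its shape, at most two endpoints of the first part lead to a visit, which has probability $O(a_i^{1-d})$. If $|y|\ge4a_i$, condition instead on the first part. The remaining displacement has norm at least $|y|/2$ and determines the step number, so (5) gives $O(|y|^{1-d})$.

(E3) *For $j>i$, we have $\max_u\Pr(x_j=u)=O(b_{j-1}^{-d})$.* This follows from (5), because the endpoint of a second part determines that of its underlying leg. For $j\le J$, stage $j$ and its terrace form a translate by $x_j$ of an independent set of size $O(a_j^{d-1}+b_j)$. They therefore reach $v$ with probability $O((a_j^{d-1}+b_j)b_{j-1}^{-d})$.

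**The case $d=4$.** Take

$$J=\lfloor\tfrac14\log_2n\rfloor,\qquad b_i=2^i\lceil\sqrt n\rceil,\qquad a_i=\big\lceil(b_i^2/\sqrt J)^{1/3}\big\rceil,\qquad R_i=x_i+\Sigma_4(Ja_i).$$

For large $n$ all these sets and the ridge lie in the grid. The vertices of stage $j$ and its terrace have $|v|\le12b_j$, and also $|v|\ge b_j$ if $j\ge2$. Since $-|v|\le g_i(v)\le f(v)\le|v|$, the excess at these vertices is $O(b_j)$.

By (E2), the second part of stage $i$ contributes $O(b_i^2/a_i^3)=O(\sqrt J)$. Outside $R_i$ it contributes $O(J^{-5/2})$.

By (E3), a stage $j>i$ and its terrace contribute

$$O\big(b_j^2\cdot(b_j^2/\sqrt J)\cdot b_j^{-4}\big)=O(1/\sqrt J).$$

For a given $v$, at most four values of $j$ satisfy $b_j\le|v|\le12b_j$. Together with (E1), this proves (a) with $\kappa=O(\sqrt J)$.

By (E3), the probability in (b) is $O(\sum_jJ^4a_j^4b_j^{-4})=O(J^5n^{-2/3})$, which tends to zero. Lemma 4 with $H=4n$ gives $D^2T=\Omega(\sqrt J)=\Omega(\sqrt{\log n})$.

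**The case $d\ge5$.** Take

$$J=\lfloor n^{(d-4)/6}\rfloor,\qquad b_i=n,\qquad a_i=a=\big\lceil(Jn)^{2/(d-1)}\big\rceil,\qquad R_i=x_i+\Sigma_d\big(2aJ^{1/(d-1)}\big).$$

Then $a\le n$ for large $n$. Build the ridge and these sets in $\mathbb Z^d$, and fold them into the grid before defining $f$. To fold, apply to each coordinate the $2n$-periodic map that sends $k$ and $2n-1-k$ to $k$, for $0\le k<n$.

Folding sends neighbours to neighbours or to equal vertices. Every vertex has $O(1)$ preimages in a box of side $O(n)$, and each stage ranges over such a box. Summing over preimages therefore changes (E1)–(E3) only by constants. We may take $H=\Theta(Jn)=O(n^{(d+2)/6})$, and every excess is at most $2H$.

The second part of stage $i$ contributes $O(H^2a^{1-d})=O(1)$, and $O(1/J)$ outside $R_i$. All later stages and terraces together contribute

$$O\big(J\cdot H^2\cdot H^2n^{-d}\big)=O(J^5n^{4-d})=O(1/J).$$

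With (E1), this proves (a) with $\kappa=O(1)$.

Finally, each $R_j$ has $O((J^3n^2)^{d/(d-1)})=O(n^{5d/8})$ points before folding. The probability in (b) is thus $O(Jn^{-3d/8})$, which tends to zero. Lemma 4 gives $D^2T=\Omega(J)$. ∎

### D. Proof of Theorem 4

The vertices are the binary words of length $b$. A *shift* deletes the first bit and appends a bit, and edges join distinct words related by a shift. The diameter is at most $b$. The term $\log(1/\delta)$ follows as in Appendix C. For the other term, set

$$J=\lfloor K^{1/6}b^{-2/3}\rfloor,\qquad H=Jb,\qquad a=\lceil2\log_2H\rceil,\qquad a'=a+\lceil\log_2J\rceil.$$

Each stage consists of $b$ shifts with independent uniform bits. Let $\Gamma_i$ and $R_i$ be the sets reachable from $x_i$ by at most $a$ and at most $a'$ shifts, respectively.

Given $\mathcal F_i$, step $s$ of stage $i$ is at $v$ with probability at most $2^{-s}$.

- The steps $s\le a$ have excess at most $2s$, so they contribute at most $\sum_s4s^22^{-s}=O(1)$.
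- The steps $a<s\le a'$ contribute $O(H^22^{-a})=O(1)$.
- The steps $s>a'$ contribute $O(H^22^{-a'})=O(1/J)$. Only these steps can leave $R_i$.

Given $\mathcal F_i$, each $X_t$ with $t\ge t_{i+1}$ is uniform on $V$. Fewer than $2^{s+1}$ words can reach a given word within $s$ shifts. Hence a later stage and its terrace reach $v$ with probability $O((b+2^a)/K)=O(H^2/K)$. All of them together contribute

$$O(JH^4/K)=O(J^5b^4/K)=O(1/J).$$

This proves (a) with $\kappa=O(1)$. The probability in (b) is $O(J2^{a'}/K)=O(J^4b^2/K)$, which tends to zero. Lemma 4 gives $D^2T=\Omega(J)$ whenever $D\le1/(12Jb)$. ∎
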